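# Can Width Replace Bits? Stochastic Rounding without an Error Floor in Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) is unbiased through a matrix product, but not through a nonlinearity. In linear models, its error at a fixed precision vanishes as the width grows. We determine when this can also be achieved in deep nonlinear networks that learn features. Plain SR fails: for every nonaffine Lipschitz activation, it leaves a gradient bias that neither width nor batch size removes. We give a correction that tracks one variance per layer and uses no extra matrix product. With both operands of every matrix product rounded to $p$ mantissa bits, the squared output error and squared gradient bias at width $M$ are $\tilde O(4^{-p}/M)$. It suffices that $p$ exceed a constant set by the depth and the weight norms. Over any fixed number of steps, training all layers then converges to exact-arithmetic SGD as width and batch size grow. The correction applies to entire activations of Gaussian growth, including GELU. We prove that this condition is also necessary for a power law in width under any correction applied neuron by neuron. For ReLU, the error decays at best polylogarithmically.

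## 1 Introduction

Low-precision training rounds the operands of each matrix product to a few bits. Wang and Mahoney (2026) derived scaling laws for this process when a linear predictor is trained on $M$ stochastically rounded features. Every rounding term in their laws carries a factor $4^{-p}/M$ or smaller. Fixed precision therefore creates no accuracy floor in their model, because a wider model compensates for the missing bits. They leave feature learning, further rounding locations and data reuse open.

Their analysis starts from an unbiased gradient, which a nonlinear network does not provide. A preactivation sums $M$ rounding errors of size $2^{-p}/\sqrt M$, so its noise does not shrink with width. The activation function turns that noise into bias. Chen et al. (2020) proved that SR in the backward pass is unbiased, but only relative to a network whose forward pass is already quantized. Chmiel et al. (2021) pointed out that SR does not fix the forward bias. This leads to our question:

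<p align="center"><i>At a fixed precision, can a wide nonlinear network be trained as if its arithmetic were exact?</i></p>

The answer depends on how the activation function behaves in the complex plane.

**Summary of main contributions.** Write $q=4^{-p}$.

- **Nearly unbiased backpropagation at fixed precision** (Sections 3.1–3.2). A corrected pass has squared output error and squared gradient bias $\tilde O(q/M)$. The bound is uniform over a region of weights that allows feature learning.
- **Training laws** (Sections 3.3–3.4). After a fixed number of steps with batch size $B$, the squared distance from exact SGD is $\tilde O(q/B+q/M)$. We also give two guarantees for long runs.
- **Where the floor arises and when it can be removed** (Section 4). Plain SR has a width-independent bias. A neuronwise correction gives a power law in width, uniformly over shifts of the activation, if and only if the activation satisfies Assumption 1.

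Appendix A discusses related work. Appendices B–E contain the proofs.

## 2 Model setup

**Network and loss.** The parameters are $\theta=(W^1,\dots,W^L,w)$, with $W^\ell\in\mathbb R^{M\times M}$ and $w\in\mathbb R^M$. For an input $h^0=x\in\mathbb R^M$, set

$$u^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\phi(u^\ell),\qquad f=w^\top h^L/\sqrt M. \tag{1}$$

Functions and products of vectors act entrywise. Backpropagation computes

$$b^L=\sqrt M\,w,\qquad \delta^\ell=b^\ell\phi'(u^\ell),\qquad b^{\ell-1}=W^{\ell\top}\delta^\ell. \tag{2}$$

The loss is nonnegative. For a constant $A\ge1$, its derivative $r(f,y)$ is $A$-Lipschitz in $f$ and satisfies $|r(0,y)|\le A$. The exact gradient is

$$g=r(f,y)\Big(\big(\delta^\ell h^{\ell-1\top}/M\big)_{\ell\le L},\ h^L/\sqrt M\Big).$$

The initial parameters $\theta_0$ have independent $N(0,1/M)$ entries. With learning rates of order one, this is the feature-learning scaling of Yang and Hu (2021).

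**Stochastic rounding.** We use the grid $\{0\}\cup\{\pm2^e(1+k2^{-p}):e\in\mathbb Z,\ 0\le k<2^p\}$ of Wang and Mahoney. The operator $Q$ sends each entry independently to one of its two grid neighbors, preserving its mean. Put $\varepsilon=2^{-p}$ and $\nu(t)=\operatorname{Var}Q(t)$. The function $\nu$ is locally Lipschitz, and

$$|Q(t)-t|\le\varepsilon|t|,\qquad \nu(t)\le qt^2/4,\qquad |\nu'(t)|\le\varepsilon|t|\ \text{ a.e.} \tag{3}$$

Accumulation, scalar functions and stored parameters are exact.

**Assumption 1.** The activation $\phi:\mathbb R\to\mathbb R$ has an entire extension with $|\phi(0)|\le A$ and

$$|\phi'(u+it)|\le Ae^{At^2}\qquad(u,t\in\mathbb R).$$

Examples are erf, sine and GELU. The last is $u\Phi(u)$, where $\Phi$ is the standard normal distribution function.

**Conventions.** The norm $\|\cdot\|$ is Euclidean for vectors and for $\theta$, and is the operator norm for matrices. The norms $\|\cdot\|_4$ and $\|\cdot\|_\infty$ are entrywise. We write $\langle z\rangle=M^{-1}\sum_i z_i$.

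Constants $c,C>0$ may depend on $A$, $L$ and the norm bound $R$ below. In the upper bounds, $M$ is sufficiently large and $p\le\log_2M$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(M^{-D})$ for every $D$. An input is *admissible* if $\|x\|\le A\sqrt M$ and $\|x\|_\infty\le\log M$.

## 3 Error laws for corrected stochastic rounding

### 3.1 The corrected pass

For $Z\sim N(0,1)$ and $|s|\le s_*=1/(32A)$, define

$$\phi_s(u)=\mathbb E\,\phi(u+\sqrt{-s}\,Z),\qquad v_s(u)=\phi_s(u)^2-\mathbb E\big[\phi(u+\sqrt{-s}\,Z)^2\big]. \tag{4}$$

Both functions are real. If $U\sim N(u,s)$, then $\phi_s(U)$ is an unbiased estimate of $\phi(u)$ (Stefanski, 1989), and $v_s(U)$ estimates its variance. For GELU,

$$\phi_s(u)=u\,\Phi\Big(\frac u{\sqrt{1-s}}\Big)-\frac s{\sqrt{1-s}}\,\Phi'\Big(\frac u{\sqrt{1-s}}\Big).$$

Appendix B shows that $|v_s|\le C_1|s|$, with $C_1$ depending only on $A$. Set $\alpha_*=s_*/\sum_{k=0}^{L-1}C_1^k$ and $\bar\nu=\mathbb E\nu(Z/\sqrt M)$. The variance attributed to an activation of size $t$ is

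$$\kappa(t)=\nu(t)/M+\bar\nu\,(t^2+\nu(t))\le qt^2/M.$$

**Forward pass.** Start from $\tilde h^0=x$, write $a^\ell=Q(\tilde h^\ell)$, and compute

$$\begin{gathered}\tilde u^\ell=Q(W^\ell)a^{\ell-1},\qquad \tilde h^\ell=\phi_{\tilde s_\ell}(\tilde u^\ell),\qquad \tilde f=Q(w)^\top a^L/\sqrt M,\\ \tilde s_\ell=\langle v_{\tilde s_{\ell-1}}(\tilde u^{\ell-1})\rangle+\min\Big\{\alpha_*,\sum_j\kappa(\tilde h_j^{\ell-1})\Big\}.\end{gathered} \tag{5}$$

The first term of $\tilde s_1$ is zero. The two terms of $\tilde s_\ell$ estimate inherited and new noise, and the cap ensures $|\tilde s_\ell|\le s_*$.

**Backward pass.** Primes denote $\partial_u$ and dots denote $\partial_s$, evaluated at the current layer's preactivation and variance. Start from $\tilde b^L=\sqrt M\,w$ and $\tilde\lambda_{L+1}=0$. With fresh roundings, compute

$$\tilde\delta^\ell=Q(\tilde b^\ell\phi'+\tilde\lambda_{\ell+1}v'),\qquad \tilde\lambda_\ell=\langle\tilde b^\ell\dot\phi+\tilde\lambda_{\ell+1}\dot v\rangle,\qquad \tilde b^{\ell-1}=Q(W^\ell)^\top\tilde\delta^\ell. \tag{6}$$

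The gradient estimate is

$$\tilde g=r(\tilde f,y)\Big(\big(\tilde\delta^\ell a^{\ell-1\top}/M\big)_{\ell\le L},\ a^L/\sqrt M\Big).$$

Each layer uses the usual three matrix products, with all operands rounded. The correction adds $O(M)$ scalar function evaluations per layer and example. The $\lambda$ terms backpropagate through the inherited variance. They cancel the correlation between forward and backward errors, so the forward copy $a^{\ell-1}$ can be reused in the gradient.

The results below also hold if the weights are left unrounded and $\bar\nu$ is set to zero.

### 3.2 Main result for general weights

Call $(\theta,x)$ *$(R,K)$-regular* if, for every $\ell$, the exact pass satisfies

$$\begin{gathered}\|W^\ell\|,\ \|w\|,\ \|x\|/\sqrt M\le R,\\ \|W^\ell-W_0^\ell\|_F,\ \sqrt M\|W^\ell\|_\infty,\ \|x\|_\infty,\ \|u^\ell\|_\infty,\ \|b^\ell\|_\infty\le K.\end{gathered}$$

The weights may depend on the initialization in any way. Feature learning needs a Frobenius displacement of order one, whereas $K$ may be a small power of $M$.

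**Theorem 1 (Width replaces precision).** *Let Assumption 1 hold, let $R\ge3$, and let $p\ge C_0L\log R$, where $C_0$ depends only on $A$. With probability at least $1-e^{-cM}$ over the initialization, the following holds. For every $1\le K\le M^{1/4}$, every $(R,K)$-regular $(\theta,x)$, every label, and every $\theta'$ with $d=\|\theta'-\theta\|\le1$,*

$$\mathbb E\big(\tilde f(\theta')-f(\theta)\big)^2\le\Lambda\,(q/M+d^2), \tag{7}$$

$$\|\mathbb E\tilde g(\theta')-g(\theta)\|^2\le\Lambda\,(q/M+d^2), \tag{8}$$

$$\mathbb E\|\tilde g(\theta')-g(\theta)\|^2\le\Lambda\,(q+d^2). \tag{9}$$

*Here $\Lambda=(K\log M)^C$, and expectations are over rounding. Bound (7) does not need the condition on $b^\ell$.*

The main case is $d=0$. The general case lets us compare two training runs.

The proof inserts the rounding errors one at a time, in random order. Each insertion has a second-order effect on all later layers. A uniform random-matrix estimate shows that the total effect is almost the same at every neuron of a layer, so one scalar can cancel it. Activations and backward signals are then approximate martingales.

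### 3.3 Training all layers

Let $\theta_t$ be mini-batch SGD with gradients $g$, and let $\tilde\theta_t$ use $\tilde g$. The two runs share their initialization, batches and learning rates.

**Theorem 2 (Tracking exact SGD).** *Let Assumption 1 hold and fix $T$. There are $p_0$ and $C$, depending only on $A,L,T$, with the following property. Take $p\ge p_0$, learning rates in $[0,A]$, and any fixed batches of $B\le M^A$ examples with admissible inputs. Round each example's pass independently. Then, w.o.p. over the initialization,*

$$\mathbb E\min\Big\{1,\ \max_{t\le T}\|\tilde\theta_t-\theta_t\|^2\Big\}\le(\log M)^C\Big(\frac qB+\frac qM\Big).$$

When $\|\tilde\theta_t-\theta_t\|\le1$, the exact predictions of the two models differ by at most $C\|\tilde\theta_t-\theta_t\|$ on every admissible input. The batches may repeat examples. If groups of $m$ examples share their rounded weights, the bound holds with $B/m$ in place of $B$.

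Theorem 1 also applies to runs of any length while they remain regular. Draw examples independently from a distribution with mean loss $\mathcal L$. Let $T_*$ be the first step at which $(\tilde\theta_t,x)$ is not $(R,K)$-regular for some $x$ in its support.

**Corollary 3 (Long runs).** *On the event of Theorem 1, for every $T$, every batch size and every constant learning rate $0<\eta\le c$,*

$$\frac1T\sum_{t<T}\mathbb E\big[\|\nabla\mathcal L(\tilde\theta_t)\|^2\,\mathbf 1_{t<T_*}\big]\le\frac{2\mathcal L(\theta_0)}{\eta T}+\Lambda\Big(\eta+\frac qM\Big).$$

*The whole batch may share its rounded weights.*

### 3.4 Special case: training only the output layer

We now keep the hidden layers at initialization and train the output layer, as Wang and Mahoney do. Here the features are computed by a deep network in low precision.

Let $z=h^L/\sqrt M$ and $\tilde z=a^L/\sqrt M$. Replace $\tilde z$ by zero if its norm exceeds a sufficiently large constant. Draw independent examples with admissible inputs and square-integrable labels, and define

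$$f_*=\mathbb E[y\mid x],\qquad \sigma^2=\mathbb E(y-f_*)^2,\qquad \mathcal E(\beta)=\mathbb E(\beta^\top z-f_*)^2.$$

Run $\beta_{t+1}=\beta_t-\eta\tilde z_t(\tilde z_t^\top\beta_t-y_t)$ from $\beta_0=0$, and let $\bar\beta=T^{-1}\sum_{t<T}\beta_t$.

**Corollary 4 (Risk at fixed precision).** *Let Assumption 1 hold, with $p\ge p_0(A,L)$, $\eta\le c$ and $\tau=\eta T\le M/(q\log^CM)$. Then, w.o.p. over the initialization,*

$$\mathbb E\,\mathcal E(\bar\beta)\le C\Big[\inf_\beta\big\{\mathcal E(\beta)+\|\beta\|^2/\tau\big\}+\eta\sigma^2\Big].$$

The right side involves only the exact features. Any power law that it yields therefore survives at fixed precision until $\tau$ is nearly $M$. Up to logarithms, this is the optimization time in the last row of Table 1 of Wang and Mahoney.

## 4 Implications for low-precision training

Our lower bounds need only one layer. Take $L=1$, Gaussian weights $W=W_0^1$ left unrounded, and the input $x=(4/3,\dots,4/3)$. At every precision, $4/3$ lies one third of the way from an end of its cell, so $\nu(4/3)=2q/9$.

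Write $u=Wx$ and $\tilde u=WQ(x)$. Let $\|\cdot\|_\gamma$ be the $L^2$ norm for $\gamma=N(0,16/9)$, the law of $u_i$.

### 4.1 Where: forward rounding creates a floor

Plain SR is (5)–(6) with $\tilde s_\ell$ and $\tilde\lambda_\ell$ set to zero.

**Proposition 5 (Bias of plain SR).** *Fix $p$ and a nonaffine Lipschitz activation. At initialization, plain SR satisfies*

$$\|\mathbb E\tilde g-g\|^2\ge r(0,y)^2\,\big\|\phi*N(0,2q/9)-\phi\big\|_\gamma^2-o_{\mathbb P}(1)\qquad(M\to\infty).$$

*The norm on the right is positive.*

If $r(0,y)\ne0$, one step on copies of this example therefore leaves a nonvanishing mean squared distance from exact SGD, whatever the batch size.

### 4.2 When: activations for which the floor can be removed

A *neuronwise rule* outputs $\tilde h_i=\psi_i(\tilde u_i)$. The measurable functions $\psi_i$ may depend on $\phi$, $M$, $p$, $Q(x)$ and any further randomness independent of $W$. Define

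$$\mathrm{Err}_{M,p}(\phi)^2=\inf_{\text{rules}}\ \mathbb E_W\sup_{\|w\|\le1}\frac1M\,\mathbb E\Big[\big(w^\top(\tilde h-\phi(u))\big)^2\,\Big|\,W\Big].$$

Let $\Pi_n$ be the projection in $L^2(\gamma)$ onto Hermite degrees at least $n$.

**Theorem 6 (Characterization).** *Let $\phi$ be Lipschitz.*

1. *For all $p$, all $M\ge16$ and $n=\lceil64q^{-1}\log M\rceil$,*
$$\mathrm{Err}_{M,p}(\phi)\ge\tfrac14\|\Pi_n\phi\|_\gamma-\|\phi\|_\gamma/(2M).$$
2. *Assumption 1 holds for some $A$ if and only if there are a fixed $p$ and $c>0$ such that, for all large $M$,*
$$\sup_{t\in\mathbb R}\mathrm{Err}_{M,p}\big(\phi(\cdot+t)\big)\le M^{-c}.$$

The shift $t$ plays the role of a neuron's bias parameter.

### 4.3 How many bits: GELU, SiLU and ReLU

For GELU, a constant number of bits gives squared error $\tilde O(1/M)$. SiLU and tanh have complex poles, so no neuronwise rule gives them a power law at fixed precision.

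For ReLU, the squared Hermite coefficients of even degree $n\ge2$ are proportional to $((n-3)!!)^2/n!\asymp n^{-5/2}$. At fixed $p$ and large $M$, this gives

$$\mathrm{Err}_{M,p}(\mathrm{ReLU})^2\ge c\,(q/\log M)^{3/2}.$$

By part 1 of Theorem 6, squared error $\tilde O(1/M)$ requires at least $(\frac13-o(1))\log_2M$ bits for ReLU.

Wang and Mahoney find a different logarithmic bit requirement, at optimization times far beyond $M$. It comes from variance accumulating in directions of low curvature, which our correction does not remove.

## 5 Conclusion

The $4^{-p}/M$ error scale of linear models can be recovered in deep nonlinear networks without extra matrix products. Assumption 1 identifies the activations for which a neuronwise correction achieves a power law in width.

The results concern fully connected networks with exactly stored parameters. We have not optimized the constants or tested the method experimentally. When all layers are trained, we prove regularity for a fixed number of steps, and Corollary 3 covers longer runs only until regularity fails. Removing that restriction and treating attention layers remain open.

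## Appendix A. Related work

**Theory of low-precision training.** Wang and Mahoney (2026) and Zhang et al. (2026) prove precision scaling laws for linear regression. The preprints arXiv:2612.38260 and arXiv:2612.41547 study straight-through training of wide quantized networks, through limiting kernels and fitting guarantees. Our target is the output, gradient and trajectory of the unquantized network.

**Removing rounding bias.** ZipML (Zhang et al., 2017) obtains unbiased polynomials of a linear predictor by using one independent rounding per degree. Nagel et al. (2019) correct the mean of each preactivation, which does not address bias caused by its variance. Randomized multilevel estimators (Rhee and Glynn, 2015) remove bias by occasionally running arbitrarily accurate computations. We use one pass at one precision.

The preprint arXiv:2612.34793 studies exactness in expectation for ReLU networks. Its layerwise analysis uses preactivations whose signs are unaffected by rounding. In Section 4, a constant fraction of the signs change.

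**Borrowed tools.** The imaginary-noise formula in (4) comes from measurement-error statistics (Stefanski, 1989; Stefanski and Cook, 1995; see also Nakamura, 1990) and is a form of Wick ordering. Wang and Manning (2013) propagate variances to simulate noise, while we propagate them to cancel it. The correlation canceled in (6) is analogous to the Onsager term in message passing (Bayati and Montanari, 2011).

Our interpolation is a variant of Lindeberg's method (Chatterjee, 2006), and Lemma D.1 uses the standard leave-one-out technique. The logarithmic rate for ReLU parallels Gaussian deconvolution (Fan, 1991).

## Appendix B. Perturbed passes and weight geometry

We write $X\prec Y$ for $|X|\le(K\log M)^CY$. When $\prec$ appears in a hypothesis, the exponent in the conclusion may depend on the exponent there. Layer scalars such as $s_\ell$, $\alpha_\ell$ and $\lambda_\ell$ are identified with constant vectors. Thus $\|s_\ell\|=\sqrt M|s_\ell|$ and $\|\langle z\rangle\|\le\|z\|$.

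### B.1 Corrected activations and stability

For $|\operatorname{Im}u|<1$ and complex $t$, Assumption 1 gives

$$|\phi(u+t)-\phi(u)|\le A|t|e^{2A+2A|t|^2}.$$

At $t=\sqrt{-s}\,Z$, this has a bounded second moment for complex $|s|<2s_*$. The expectations in (4) are even in $\sqrt{-s}$, and subtracting a constant from $\phi$ leaves $v_s$ unchanged. So $\phi_s-\phi$ and $v_s$ are bounded and holomorphic in $(u,s)$ on this domain.

By Cauchy's estimates, every derivative of positive order of $\phi_s(u)$ and $v_s(u)$ is bounded on $\mathbb R\times[-s_*,s_*]$. Since $v_0=0$, we get $|v_s|\le C_1|s|$. With $\mathcal H=\partial_s+\frac12\partial_u^2$, the heat equation and the product rule give

$$\mathcal H\phi_s=0,\qquad \mathcal Hv_s=(\phi_s')^2. \tag{10}$$

Given vectors $e^\ell$ and scalars $\alpha_\ell\in[0,\alpha_*]$, define the *perturbed pass*

$$\begin{aligned}u^\ell&=W^\ell h^{\ell-1}+e^\ell,& s_\ell&=\langle v_{s_{\ell-1}}(u^{\ell-1})\rangle+\alpha_\ell,& h^\ell&=\phi_{s_\ell}(u^\ell),\\ \delta^\ell&=b^\ell\phi'+\lambda_{\ell+1}v',& \lambda_\ell&=\langle b^\ell\dot\phi+\lambda_{\ell+1}\dot v\rangle,& b^{\ell-1}&=W^{\ell\top}\delta^\ell,\end{aligned} \tag{11}$$

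with the boundary values of Section 3.1. Zero perturbations give (1)–(2). The backward recursion is linear with bounded coefficients. Hence, for weights of norm at most $R+1$, the quantities $b^\ell,\delta^\ell,\lambda_\ell$ always have norm at most $C\sqrt M$.

**Lemma B.1 (Stability).** *Take two perturbed passes on the same input, with weights of norm at most $R+1$. If their parameters differ, assume that $\|h^k\|\le C\sqrt M$ for all $k$ in one of them. Put*

$$\rho_\ell=\sqrt M\|\theta'-\theta\|+\sum_{k\le\ell}\big(\|e'^k-e^k\|+\|\alpha'_k-\alpha_k\|\big).$$

*Then $u^\ell,s_\ell,h^\ell$ differ in norm by at most $C\rho_\ell$. The variables $\delta^\ell,\lambda_\ell,b^{\ell-1}$ differ by at most $C(1+\max_{k\ge\ell}\|b^k\|_\infty)\rho_L$, where $b^k$ may be taken from either pass.*

*Proof.* Subtract the forward recursions and use the derivative bounds. For the backward recursion, write $b_1F_1-b_2F_2=(b_1-b_2)F_1+b_2(F_1-F_2)$, where $F_1,F_2$ are the values of a bounded Lipschitz function of $(u,s)$. Treat the $\lambda$ terms in the same way and induct downward. ∎

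### B.2 One initialization event

A *word* is a product $P=D_0V_1D_1\cdots V_nD_n$ with $n\le2L$. Each $V_i$ is some $W_0^\ell$ or its transpose, and each $D_i$ is diagonal with entries in $[-1,1]$. Let $\overline P$ be its expectation over the initialization with the diagonal factors held fixed.

**Lemma B.2 (Uniform word estimates).** *With probability at least $1-e^{-cM}$, we have $\|W_0^\ell\|\le3$ for all $\ell$. On the same event, for all words $P$ and vectors $\omega$,*

$$\|\operatorname{diag}(P-\overline P)\|+\|P-\overline P\|_4\le C\sqrt{\log M}, \tag{12}$$

$$\big\|(\nu(W_0^\ell)-\bar\nu\mathbf 1\mathbf 1^\top)\omega\big\|\le Cq\|\omega\|_\infty. \tag{13}$$

*In (12), $\operatorname{diag}$ denotes the vector of diagonal entries.*

Uniformity allows the diagonal factors to depend on the weights and on rounding.

*Proof.* The norm bound fails with probability $O(e^{-M/2})$. Replace each $W_0^\ell$ by its Frobenius projection onto the convex set $\{\|W\|\le3\}$. This changes nothing when the norm bound holds, and it changes $\overline P$ by $O(e^{-cM})$.

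Fix the diagonal factors. In Frobenius norm, $P$ is now a $C/\sqrt M$-Lipschitz function of standard Gaussian variables. By Gaussian concentration, each entry has $L^4$ fluctuation at most $C/\sqrt M$. The left side of (12) therefore has mean at most $C$. It exceeds its mean by $t$ with probability at most $e^{-cMt^2}$.

Take $t=C\sqrt{\log M}$ and a union bound over a grid of mesh $1/M$ for the diagonal entries. This grid has $e^{O(M\log M)}$ points. Moving to a nearest grid point changes $P$ and $\overline P$ by $O(M^{-1/2})$ in Frobenius norm. This proves (12).

The matrix in (13) has independent centered entries of subexponential norm at most $Cq/M$. For a unit vector $z$ and $\omega\in\{\pm1\}^M$, Bernstein's inequality bounds the bilinear form by $tq$, except with probability $2e^{-cM\min(t,t^2)}$. Take a union bound over $\omega$ and a $\frac12$-net of unit vectors, then use convexity in $\omega$. ∎

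From now on, work on this event.

**Lemma B.3 (Rounded weights).** *In the setting of Theorem 1, each weight matrix $W'$ of $\theta'$ satisfies $\|Q(W')-W'\|\le C\varepsilon R$ w.o.p., with an absolute constant $C$.*

*Proof.* Entries with $|W'_{ij}|>2M^{-1/4}$ satisfy $|W'_{ij}|\le2|W'_{ij}-W_{ij}|$. Their rounding errors have total Frobenius norm at most $2\varepsilon$.

For the other entries, we use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Suppose an $M\times M$ matrix has independent centered entries bounded by $\sigma_*$, with row and column variance sums at most $\sigma^2$. Then its norm exceeds $C\sigma+t$ with probability at most $2Me^{-ct^2/\sigma_*^2}$. Take $\sigma=\varepsilon(R+1)$, $\sigma_*=2\varepsilon M^{-1/4}$ and $t=\varepsilon$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Cancellation of the drift

Fix $\theta,\theta',x$ as in the theorem, a layer $k$, and any perturbed pass at $\theta$. Let $W'$ be layer $k$ of $\theta'$, with columns $W'_j$.

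Take a set $\mathcal I\subset\{1,\dots,M\}$ and numbers $t_j\prec1$ such that $\alpha_k+\sum_j\kappa(t_j)\le\alpha_*$. Sums over $j$ run over $\mathcal I$. The error from column $j$ of a rounded product is the centered vector

$$\xi_j=Q(W'_j)Q(t_j)-W'_jt_j.$$

Let $\Delta_jX$ be the change in a variable $X$ when $(e^k,\alpha_k)$ increases by $(\xi_j,\kappa(t_j))$. Define the drift $\mathcal AX=\sum_j\mathbb E\Delta_jX$.

**Lemma C.1 (Drift and variance).** *Let $X$ be $u^\ell$ or $h^\ell$. Alternatively, let $X$ be $\delta^\ell$ or $b^{\ell-1}$, and assume $\max_{m\ge\ell}\|b^m\|_\infty\prec1$ in the perturbed pass. Then, for every unit vector $z$,*

$$\|\Delta_jX\|\prec\varepsilon,\qquad \sum_j\mathbb E(z^\top\Delta_jX)^2\prec q,\qquad \|\mathcal AX\|\prec\varepsilon. \tag{14}$$

*Proof.* By (3), $\|\xi_j\|\prec\varepsilon$ and $\kappa(t_j)\prec q/M$. Lemma B.1 gives the first bound, also for $s_\ell$ and $\lambda_\ell$. Below, $X\approx X'$ means $\|X-X'\|\prec\varepsilon$.

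*Step 1: the injected covariance.* Put $N=\operatorname{diag}(\nu(t_j))$ and $\omega_j=t_j^2+\nu(t_j)$, both zero outside $\mathcal I$. Then

$$\Sigma:=\sum_j\mathbb E\xi_j\xi_j^\top=W'NW'^\top+\operatorname{diag}(\nu(W')\omega),\qquad \|\Sigma\|\prec q.$$

By (3) and Cauchy–Schwarz, each row of $\nu(W')-\nu(W_0^k)$ has $\ell_1$ norm at most $C\varepsilon$ times the Euclidean norm of that row of $W'-W_0^k$. Together with (13), this gives

$$\|\Sigma-\Sigma_0\|_F\prec\varepsilon,\qquad \Sigma_0=W_0^kNW_0^{k\top}+\bar\nu\Big(\sum_j\omega_j\Big)I.$$

Moreover, $\overline{\Sigma_0}=\sigma_kI$, where $\sigma_k=\sum_j\kappa(t_j)$.

*Step 2: propagation.* For $\ell\ge k$, define the diagonal matrices $D_\ell=\operatorname{diag}(\phi')$ and $E_\ell=\operatorname{diag}(b^\ell\phi''+\lambda_{\ell+1}v'')$ at layer $\ell$. Set

$$\begin{gathered}J_k=I,\qquad J_{\ell+1}=W^{\ell+1}D_\ell J_\ell,\qquad \sigma_{\ell+1}=\sigma_\ell\langle\phi'^2\rangle,\\ H_L=0,\qquad H_{\ell-1}=W^{\ell\top}(D_\ell H_\ell D_\ell+E_\ell)W^\ell,\qquad P_\ell=H_\ell D_\ell J_\ell.\end{gathered}$$

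We use $P_\ell$ only when $\|b^m\|_\infty\prec1$ for all $m>\ell$. In that case, $J_\ell$ and $P_\ell$ have operator norm $\prec1$. Replacing their weights by the initial weights changes them by $\prec1$ in Frobenius norm. Overlines below are taken after this replacement.

If $V$ is independent of a Gaussian layer $W$, then both $WVW^\top$ and $W^\top VW$ have expectation $M^{-1}(\mathbb E\operatorname{tr}V)I$. Hence $\overline{J_\ell\Sigma_0J_\ell^\top}=\sigma_\ell I$. Also, (10) and (11) give

$$-2\lambda_\ell=\langle-2\lambda_{\ell+1}\phi'^2+b^\ell\phi''+\lambda_{\ell+1}v''\rangle.$$

Downward induction therefore gives $\overline{H_\ell}=-2\lambda_{\ell+1}I$.

The matrices $H_\ell$ and $J_\ell\Sigma_0J_\ell^\top$ involve disjoint sets of weight matrices, so their expectations factor. Rescale the diagonal factors and apply (12) to obtain

$$\operatorname{diag}(J_\ell\Sigma J_\ell^\top)\approx\sigma_\ell,\qquad \operatorname{diag}(P_\ell\Sigma J_\ell^\top)\approx-2\lambda_{\ell+1}\sigma_\ell\phi'. \tag{15}$$

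We also need, for $P\in\{J_\ell,P_\ell\}$,

$$\sum_j\mathbb E\|P\xi_j\|_4^4\prec q^2. \tag{16}$$

Split $\xi_j=W'_j(Q(t_j)-t_j)+(Q(W'_j)-W'_j)Q(t_j)$. Every word of $PW'$ contains layer $k$ exactly once, so it has mean zero. Thus (12) gives $\|PW'\|_4\prec1$, which handles the first part. For the second part, the fourth-moment bound for sums of bounded independent variables gives

$$\sum_j\mathbb E\|P(Q(W'_j)-W'_j)\|_4^4\le Cq^2\sum_{m,j}\Big(\sum_iP_{mi}^2W_{ij}'^2\Big)^2\le Cq^2\|P\|^4\|W'\|_4^4\prec q^2.$$

This proves (16).

*Step 3: linearization.* Call a family of vectors $(\zeta_j)$ *negligible* if $\sum_j\mathbb E\|\zeta_j\|^2\prec q$. Write $\simeq$ for equality up to such a family. Since $\|\Sigma\|\prec q$,

$$\Delta_jX\simeq P\xi_j\ \text{ and }\ \|P\|\prec1\quad\Longrightarrow\quad\sum_j\mathbb E(z^\top\Delta_jX)^2\prec q. \tag{17}$$

Taking $z=\mathbf 1/\sqrt M$ shows that $\langle\Delta_jX\rangle$ is then negligible. We claim that, for $\ell\ge k$,

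$$\Delta_ju^\ell\simeq J_\ell\xi_j,\qquad \Delta_js_\ell\simeq0,\qquad \Delta_jb^\ell\simeq P_\ell\xi_j,\qquad \Delta_j\lambda_{\ell+1}\simeq0. \tag{18}$$

The first two relations hold at $\ell=k$, and the last two hold at $\ell=L$. Given the relations at layer $\ell$, put

$$Y_{ij}=|\Delta_ju_i^\ell|+|\Delta_js_\ell|+|\Delta_jb_i^\ell|+|\Delta_j\lambda_{\ell+1}|,$$

omitting the last two terms in the forward argument. The remainders in (18) are negligible, and each has norm $\prec\varepsilon$. Thus (16) and (17) give

$$\max_i\sum_j\mathbb EY_{ij}^2\prec q,\qquad \sum_{i,j}\mathbb EY_{ij}^4\prec q^2. \tag{19}$$

The entrywise functions in (11) are $\phi$, $v$, and $b\,\partial\phi+\lambda\,\partial v$ for $\partial\in\{\partial_u,\partial_s\}$. Their derivatives of orders one to three are $\prec1$ along each increment. Their first-order Taylor remainders are therefore $\prec Y_{ij}^2$, which is negligible by (19).

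Consequently $\Delta_jh^\ell\simeq D_\ell J_\ell\xi_j$. Likewise $\Delta_jv\simeq\operatorname{diag}(v')J_\ell\xi_j$, whose average is negligible. This proves the forward relations by upward induction. In the same way,

$$\Delta_j\delta^\ell\simeq(D_\ell P_\ell+E_\ell J_\ell)\xi_j,\qquad \Delta_j\lambda_\ell\simeq0.$$

For $\ell>k$ we have $W^{\ell\top}(D_\ell P_\ell+E_\ell J_\ell)=P_{\ell-1}$, which completes the downward induction. Now (17) gives the second bound in (14) for $\ell\ge k$.

*Step 4: the drift.* Expand one of these entrywise functions $F$ to second order. For any negligible family $\zeta$, Cauchy–Schwarz and (19) give

$$\sum_i\Big(\sum_j\mathbb E\,Y_{ij}|\zeta_{ij}|\Big)^2\prec q^2.$$

With $\zeta=Y^2$, this bounds the third-order remainder. It also bounds every second-order term containing $\Delta_js$ or $\Delta_j\lambda$, and it lets us substitute (18) into the remaining second-order terms. Since $F_{bb}=0$, equation (15) yields

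$$\mathcal AF\approx F_u\,\mathcal Au^\ell+F_s\,\mathcal As_\ell+F_b\,\mathcal Ab^\ell+F_\lambda\,\mathcal A\lambda_{\ell+1}+\sigma_\ell\big(\tfrac12F_{uu}-2\lambda_{\ell+1}\phi'F_{ub}\big).$$

At layer $k$, we have $\mathcal Au^k=0$ and $\mathcal As_k=\sigma_k$. Suppose that $\mathcal Au^\ell\approx0$ and $\mathcal As_\ell\approx\sigma_\ell$. By (10),

$$\mathcal Ah^\ell\approx\sigma_\ell\mathcal H\phi=0,\qquad \mathcal As_{\ell+1}\approx\sigma_\ell\langle\mathcal Hv\rangle=\sigma_{\ell+1}.$$

Since $\mathcal Au^{\ell+1}=W^{\ell+1}\mathcal Ah^\ell$, the forward induction closes.

At layer $L$, both $\mathcal Ab^L$ and $\mathcal A\lambda_{L+1}$ vanish. Suppose that $\mathcal Ab^\ell\approx0$ and $\mathcal A\lambda_{\ell+1}\approx0$. For $F=b\,\partial\phi+\lambda\,\partial v$, equation (10) gives

$$\mathcal AF\approx\sigma_\ell\big(b^\ell\,\partial\mathcal H\phi+\lambda_{\ell+1}\,\partial\mathcal Hv-2\lambda_{\ell+1}\phi'\,\partial\phi'\big)=0.$$

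Thus $\mathcal A\delta^\ell$, $\mathcal A\lambda_\ell$ and $\mathcal Ab^{\ell-1}$ are all $\approx0$.

Finally, below layer $k$ the forward variables do not change. The backward variables there are fixed linear functions of $(\delta^k,\lambda_k)$ with bounded norm, so they inherit (14). ∎

### C.2 Inserting the errors in random order

Run the corrected pass at $\theta'$. Since $|\phi_s(u)|\le C(1+|u|)$, Lemma B.3 gives $\|\tilde h^\ell\|\le R_1\sqrt M$ w.o.p. Here $R_1=(CR)^{L+1}$, with $C$ depending only on $A$. Choose $C_0$ in Theorem 1 so that $qR_1^2\le\alpha_*$. The cap in (5) is then inactive w.o.p.

We transfer the bounded part of this run's noise to $\theta$. The thresholds $K_\ell$ are chosen below. For $1\le\ell\le L+1$, put $t=\tilde h^{\ell-1}$ and $\mathcal I_\ell=\{j:|t_j|\le2K_\ell\}$. If $\|t\|>R_1\sqrt M$, take $\mathcal I_\ell$ empty instead.

The *shadow pass*, marked by hats, is (11) at $\theta$ with

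$$\hat e^\ell=\sum_{j\in\mathcal I_\ell}\xi_j,\qquad \hat\alpha_\ell=\sum_{j\in\mathcal I_\ell}\kappa(t_j).$$

Here the $\xi_j$ are the actual errors of the corrected pass in layer $\ell$. Also set $\hat a^{\ell-1}=\hat h^{\ell-1}+(a^{\ell-1}-t)\mathbf 1_{\mathcal I_\ell}$. Unmarked variables now refer to the exact pass at $\theta$.

**Proposition C.2 (Error in each direction).** *There are deterministic thresholds $K_\ell\prec1$ such that, for every fixed unit vector $z$, w.o.p.,*

$$\|\hat h^{\ell-1}\|_\infty\le K_\ell,\qquad \|\hat b^\ell\|_\infty\prec1,\qquad |z^\top(\hat a^\ell-h^\ell)|\prec\varepsilon,\qquad |z^\top(\hat\delta^\ell-\delta^\ell)|\prec\varepsilon.$$

*The forward statements do not use the bound on $b^\ell$.*

*Proof.* Start from zero perturbations. For $k=1,\dots,L$ in turn, insert the pairs $(\xi_j,\kappa(t_j))$, $j\in\mathcal I_k$, in uniformly random order. Reveal each column's roundings when it is inserted. Reveal those outside $\mathcal I_k$ at the end of the layer.

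When $m$ indices remain, apply Lemma C.1 to the remaining set. The next increment of $z^\top X$ is $\prec\varepsilon$. Its conditional mean is $\prec\varepsilon/m$, and its conditional second moment is $\prec q/m$. Since $\sum_{m\le M}1/m\le1+\log M$, the total drift is $\prec\varepsilon$ and the total conditional variance is $\prec q$.

We use the inequality of Freedman (1975). A martingale starting at zero, with increments bounded by $\beta$ and total conditional variance at most $\beta^2$, leaves $[-t\beta,t\beta]$ with probability at most $2e^{-ct}$ for $t\ge1$. Taking $t=\log^2M$ shows that, w.o.p., $z^\top X$ moves by $\prec\varepsilon$ along the entire path.

For $X=h^\ell$, this argument involves only $K_1,\dots,K_\ell$. Applying it to coordinate vectors gives $\|\hat h^\ell\|_\infty\prec1$ w.o.p. Starting from $K_1=K$, we can therefore choose the thresholds successively. Hoeffding's inequality handles the extra term in $\hat a^\ell$.

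For the backward variables, induct downward from $b^L$, which never changes. Suppose that $\max_{m\ge\ell}\|b^m\|_\infty\prec1$ along the entire path w.o.p. Stop the process if this bound fails. The martingale argument then applies to $\delta^\ell$ and $b^{\ell-1}$. Coordinate vectors give the required bound on $\|b^{\ell-1}\|_\infty$ along the path. ∎

### C.3 From the shadow pass to outputs and gradients

All variables are deterministically bounded by $M^C$, and $q\ge M^{-2}$. The exceptional events above can therefore be ignored in expectations.

Let $\bar\delta^\ell$ be the mean of $\tilde\delta^\ell$ given the forward pass. Recursion (6) is linear apart from fresh unbiased roundings. Hence $\bar\delta^\ell$ is given by (11) at $\theta'$, with the actual forward perturbations $\tilde e^\ell,\tilde\alpha_\ell$.

**Comparison with the shadow.** Let $t^{\rm out}$ be the part of $t=\tilde h^{\ell-1}$ outside $\mathcal I_\ell$. On those coordinates $|t_j|>2K_\ell\ge2|\hat h_j^{\ell-1}|$, so

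$$\|t^{\rm out}\|\le2\|\tilde h^{\ell-1}-\hat h^{\ell-1}\|.$$

By Lemma B.3 and $\kappa(t_j)\le qt_j^2/M$, both $\|\tilde e^\ell-\hat e^\ell\|$ and $\|\tilde\alpha_\ell-\hat\alpha_\ell\|$ are at most $C\|t^{\rm out}\|$. Induction on $\ell$ and Lemma B.1 now give, w.o.p.,

$$\|a^\ell-\hat a^\ell\|\le Cd\sqrt M,\qquad \|\bar\delta^\ell-\hat\delta^\ell\|\prec d\sqrt M. \tag{20}$$

**Output.** By (20),

$$\tilde f(\theta')-f(\theta)=\frac{(Q(w')-w')^\top\hat a^L+w'^\top(\hat a^L-h^L)}{\sqrt M}+O(d).$$

The first term in the numerator is conditionally centered, with variance at most $q\|w'\|^2\|\hat a^L\|_\infty^2\prec q$. Proposition C.2 bounds the second term. This proves (7).

**Gradient bias.** The factor multiplying $r(\tilde f,y)$ in $\tilde g$ has norm at most $C$ w.o.p. By (7), we may replace $r(\tilde f,y)$ by $r(f,y)$. By (20), we may then replace $\bar\delta,a$ by $\hat\delta,\hat a$. Dropping layer indices,

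$$\mathbb E\hat\delta\hat a^\top-\delta h^\top=\mathbb E(\hat\delta-\delta)\,h^\top+\delta\,\mathbb E(\hat a-h)^\top+\mathbb E\big[(\hat\delta-\delta)(\hat a-h)^\top\big].$$

By Proposition C.2, the two mean vectors have norm $\prec\varepsilon$, and the last matrix has operator norm $\prec q$. Each term therefore has Frobenius norm $\prec\varepsilon\sqrt M$. Dividing by $M$ proves (8) for the hidden layers. For the output layer, use $\|\mathbb E\hat a^L-h^L\|\prec\varepsilon$.

**Gradient variance.** Lemma B.3 gives $\|\tilde e^\ell\|\le C\varepsilon\sqrt M$ and $\tilde\alpha_\ell\le Cq$. Comparing with the exact pass through Lemma B.1,

$$\|a^\ell-h^\ell\|+\|\bar\delta^\ell-\delta^\ell\|\prec(\varepsilon+d)\sqrt M.$$

By (3) and Lemma B.3, each backward rounding adds an error of norm at most $C\varepsilon\sqrt M$. Hence $\|\tilde\delta^\ell-\bar\delta^\ell\|\le C\varepsilon\sqrt M$. Together with (7), these bounds prove (9). ∎

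## Appendix D. Proofs of the training results

**Lemma D.1 (Exact SGD is regular).** *In the setting of Theorem 2, there are $R=R(A,L,T)$ and $K=(\log M)^C$ with the following property. For each fixed admissible $x$, w.o.p., $(\theta_t,x)$ is $(R,K)$-regular for all $t\le T$.*

*Proof.* Constants may now depend on $T$. W.o.p., the initial layers have norm at most 3 and entries at most $\log M/\sqrt M$. Induction on $t$ then gives $\|\theta_t-\theta_0\|\le C$ and bounds all forward and backward vectors by $C\sqrt M$.

At each step, list the vectors in the order $u^1,\dots,u^L,b^L,\dots,b^1$, evaluating each on all training inputs and on $x$. Suppose that all earlier vectors have entries at most $K\ge\log M$. The earlier updates then have entries at most $CK^2/M$ in each $W^\ell$ and at most $CK/\sqrt M$ in $w$. They contribute at most $CK^2$ to any coordinate of the next vector. This settles the case of $b^L$.

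For coordinate $i$ of $u^m$ or $b^m$, one inner product remains. It pairs row $i$ of $W_0^m$ with $h^{m-1}$, or column $i$ of $W_0^{m+1}$ with $\delta^{m+1}$.

Train a second network with neuron $i$ of layer $m$ deleted, keeping the normalization by $M$. It obeys the same norm bounds. The surviving coordinates of the first network satisfy the equations of the second, apart from two additive terms. One enters $u^{m+1}$, or $\sqrt M f$ if $m=L$, and has norm at most $C|h_i^m|$. The other enters $b^{m-1}$ and has norm at most $C|\delta_i^m|$.

Only terms formed from earlier vectors affect the vector $h^{m-1}$ or $\delta^{m+1}$ in question. Subtract the two recursions as in Lemma B.1, once per training step. The surviving parameters differ by at most $CK^C/\sqrt M$, and the vector in question differs by at most $CK^C$.

In the second network, that vector is independent of the deleted row and column. Its inner product with them is conditionally Gaussian and is at most $C\log M$ w.o.p. A union bound over coordinates and inputs bounds the next vector by $CK^C$. The list has at most $2L(T+1)$ stages, so the final bound is a power of $\log M$. ∎

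**Proof of Theorem 2.** Apply Lemma D.1 to every training input, and choose $p_0$ from Theorem 1. Let $d_t=\|\tilde\theta_t-\theta_t\|$. On $\{d_t\le1\}$, bounds (8)–(9) and independence within the batch give

$$\mathbb E[d_{t+1}^2\mid\text{past}]\le(\log M)^C\,(d_t^2+q/M+q/B).$$

The numbers $m_t=\mathbb E[d_t^2\,\mathbf 1\{d_s\le1\text{ for all }s<t\}]$ obey the same recursion, with $m_0=0$. The expectation in the theorem is at most $\sum_{t\le T}m_t$, which proves the bound. When groups share rounded weights, average over the $B/m$ independent groups instead. ∎

**Proof of Corollary 3.** Suppose $t<T_*$. Lemma B.1 gives $\|\nabla\mathcal L(\theta')-\nabla\mathcal L(\tilde\theta_t)\|\prec\|\theta'-\tilde\theta_t\|$ within distance one. The batch gradient has norm at most $C$ w.o.p., and the loss always changes by at most $\eta M^C$. Taylor's formula and (8) with $d=0$ give

$$\mathbb E[\mathcal L(\tilde\theta_{t+1})\mid\text{past}]\le\mathcal L(\tilde\theta_t)-\tfrac\eta2\|\nabla\mathcal L(\tilde\theta_t)\|^2+\Lambda\eta\,(\eta+q/M).$$

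Sum over $t<\min(T,T_*)$ and use $\mathcal L\ge0$. No independence between the passes in a batch was needed. ∎

**Proof of Corollary 4.** By Lemma D.1 with $T=0$ and Markov's inequality, w.o.p. the irregular inputs have probability $O(M^{-D})$ for every $D$. The truncation of $\tilde z$ is equally rare. Apply (7) to every unit $w$, removing its rounding by Jensen's inequality. This gives

$$\mathbb E(\tilde z-z)(\tilde z-z)^\top\preceq\frac{q\log^CM}M\,I\preceq\frac1\tau\,I.$$

Put $\tilde{\mathcal E}(\beta)=\mathbb E(\beta^\top\tilde z-f_*)^2$. Then

$$\big|\tilde{\mathcal E}(\beta)^{1/2}-\mathcal E(\beta)^{1/2}\big|\le\|\beta\|/\sqrt\tau. \tag{21}$$

Fix a comparator $\beta$. Let $r_t$ and $r_t^*$ be the residuals of $\beta_t$ and $\beta$ on $(\tilde z_t,y_t)$. Expanding the update gives

$$\|\beta_{t+1}-\beta\|^2\le\|\beta_t-\beta\|^2-\eta\big(r_t^2-r_t^{*2}\big)+C\eta^2r_t^2.$$

Take expectations and sum. If $C\eta\le\frac12$, then for all $t\le T$,

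$$\mathbb E\|\beta_t-\beta\|^2+\frac\eta2\sum_{s<t}\mathbb E\tilde{\mathcal E}(\beta_s)\le\|\beta\|^2+\tau\big(\tilde{\mathcal E}(\beta)+C\eta\sigma^2\big).$$

By convexity, both $\mathbb E\tilde{\mathcal E}(\bar\beta)$ and $\mathbb E\|\bar\beta\|^2/\tau$ are at most $C(\tilde{\mathcal E}(\beta)+\|\beta\|^2/\tau+\eta\sigma^2)$. Apply (21) to $\bar\beta$ and to $\beta$. ∎

## Appendix E. Proofs of the lower bounds

**Proof of Proposition 5.** In probability, $\|W\|_\infty\to0$ and the row norms of $W$ tend uniformly to one. The entries of $Q(x)-x$ are bounded, centered and independent, with variance $2q/9$. The central limit theorem for Lipschitz test functions gives, uniformly in $i$,

$$\mathbb E[a_i^1\mid W]=\big(\phi*N(0,2q/9)\big)(u_i)+o_{\mathbb P}(1).$$

The initial output weights are independent of $W$, so $f^2+\mathbb E\tilde f^2=O_{\mathbb P}(1/M)$. The output-layer block of $\mathbb E\tilde g-g$ is therefore

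$$r(0,y)\,(\mathbb Ea^1-h^1)/\sqrt M+o_{\mathbb P}(1).$$

The law of large numbers for the $u_i$ gives the bound.

If the limiting norm were zero, then $\phi*N(0,2q/9)=\phi$. The Fourier transform of $\phi$ would be supported at zero. Then $\phi$ would be a Lipschitz polynomial, and hence affine. ∎

**Proof of Theorem 6, part 1.** The entries of $Q(x)$ take two values in $[1,2]$ at distance $\varepsilon$. Let $\pi$ be the fraction rounded up, whose mean is $\frac13$ or $\frac23$. By Chebyshev's inequality, the event $G=\{\frac16\le\pi\le\frac56\}$ has probability at least $\frac12$.

Given $Q(x)$, the pair $(u_i,\tilde u_i)$ is centered Gaussian. On $G$, its correlation $\varrho$ satisfies

$$1-\varrho^2=\frac{q\,\pi(1-\pi)}{\langle Q(x)^2\rangle}\ge\frac q{32},\qquad\text{so}\qquad\varrho^n\le\frac1M.$$

Fix a rule with finite error $\mathsf e$, and put $D=\tilde h-\phi(u)$. Taking $w$ to be a coordinate vector shows that $\mathbb E\langle D^2\rangle\le M\mathsf e^2$.

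We may assume $\Pi_n\phi\ne0$. Let $\chi=\Pi_n\phi/\|\Pi_n\phi\|_\gamma$. The vector $w=\chi(u)/\sqrt M$ depends only on $W$ and has $\mathbb E\|w\|^2=1$. Cauchy–Schwarz therefore gives $\mathbb E|\langle\chi(u)D\rangle|\le\mathsf e$.

Conditioning on $\tilde u_i$ multiplies Hermite degree $m$ by $\varrho^m$. Thus, given $Q(x)$ and the rule's randomness,

$$|\mathbb E\,\chi(u_i)\tilde h_i|\le\varrho^n(\mathbb E\tilde h_i^2)^{1/2}.$$

Since $G$ is independent of $u$,

$$\tfrac12\|\Pi_n\phi\|_\gamma\le\mathbb E\big[\langle\chi(u)(\tilde h-D)\rangle\mathbf 1_G\big]\le\frac{\|\phi\|_\gamma+\sqrt M\,\mathsf e}M+\mathsf e.$$

Rearranging proves part 1.

**Part 2.** Put $\phi^t=\phi(\cdot+t)-\phi(t)$. Subtracting a constant does not change $\mathrm{Err}$.

If Assumption 1 holds, every $\phi^t$ satisfies it with the same $A$. For $L=1$, the corrected activation $a^1$ is a neuronwise rule. Apply (7) with $R=3$, $K=\log M$ and $d=0$. The required events hold w.o.p., and off them the squared error is at most $C(1+\|W\|^2)$. Hence $\mathrm{Err}_{M,p}(\phi^t)^2\le q\log^CM/M$, uniformly in $t$, for a sufficiently large fixed $p$.

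Conversely, suppose the power law holds. The norms $\|\phi^t\|_\gamma$ are bounded because $\phi$ is Lipschitz. For large $n$, apply part 1 with $M=\lfloor e^{q(n-1)/64}\rfloor$. This gives

$$\|\Pi_n\phi^t\|_\gamma\le Ce^{-cn}\qquad\text{uniformly in }t.$$

For the orthonormal Hermite polynomials $\mathsf H_n$ of $\gamma$ and $0<\rho<1$, Mehler's formula gives

$$\sum_n\rho^n|\mathsf H_n(\zeta)|^2\le C_\rho\,e^{C_\rho|\zeta|^2}\qquad(\zeta\in\mathbb C).$$

Take $\rho=e^{-c}$. By Cauchy–Schwarz, the Hermite series of $\phi^t$ converges locally uniformly to an entire extension. This extension satisfies $|\phi^t(\zeta)|\le Ce^{C|\zeta|^2}$, uniformly in $t$. Cauchy's estimate at $\zeta=iy$ gives $|\phi'(t+iy)|\le Ce^{Cy^2}$ for all real $t$ and $y$, which is Assumption 1. ∎
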